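# The smoothness threshold for low-rank approximation of elliptic problems with high-contrast coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider diffusion coefficients comparable to $\kappa^gI$, where $0\le g\le1$ lies in the unit ball of $W^{s,p}(\mathbb R^d)$. On a fixed interior cube and at fixed accuracy in the energy norm, the worst-case rank of the local solution space is polylogarithmic in $\kappa$ if and only if $sp\ge d-1$. Its exact order is determined in this range. Below the threshold it is an explicit power of $\kappa$, up to logarithmic factors. For convex domains, the same threshold decides whether a fixed interior block of Green's function has $L^2$-approximations of accuracy $\varepsilon$ whose rank is polylogarithmic in $\kappa/\varepsilon$.

## 1 Introduction

Permeabilities of rock and conductivities of composites may range over many orders of magnitude, and models of such media often prescribe the logarithm of the coefficient. *Hierarchical matrices* [11] and *spectral generalized finite elements* [1] treat these problems without assuming periodicity or a separation of scales. Their cost is governed by the number $k$ of functions needed to approximate all local solutions of
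$$\mathcal Lu:=-\operatorname{div}A\nabla u=0$$
on a smaller domain with accuracy $\varepsilon$. The same number controls the length of separable expansions of Green's function away from the diagonal.

Let $\kappa_A$ be the contrast, i.e. the ratio of the upper and the lower ellipticity bound of $A$. Bebendorf and Hackbusch [4] obtained $k\lesssim\kappa_A^{d/2}|\log\varepsilon|^{d+1}$. The exponent of the logarithm was lowered to $d$ by Ma [17], and to $d-1$ by Jin [13] and by Hauck, Ma and Peterseim [12]. The best general estimate known to us is that of [12], which in the energy norm reads
$$k\lesssim\big(\sqrt{\kappa_A}\,|\log\varepsilon|\big)^{d-1}.\tag{1}$$
Computations [2, 3] show far less sensitivity to the contrast. Results explaining this usually rest on geometric assumptions concerning inclusions or monotonicity; see [9, 15, 19].

For general coefficients, Bebendorf [3, Thm. 4] states an $L^2$-estimate which, for $A$ normalized to have lower ellipticity bound one, gives
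$$k\lesssim\big(\log(\kappa_A/\varepsilon)\big)^{d+1}.\tag{2}$$
(We refer to the arXiv version.) The proof passes from a flux norm to the $L^2$-norm by [3, Lemma 8], which bounds the norm of a harmonic function on a domain by its norm on a subdomain. That inequality fails for $\operatorname{Re}(x_1+ix_2)^m$ on concentric balls as $m\to\infty$. It remains to decide for which media a logarithmic bound is true, and how small it can be made.

This article answers both questions on the scale of Sobolev spaces. Let $d\ge2$, $s>0$, $1\le p\le\infty$ and $\Lambda\ge1$ be fixed. We consider symmetric measurable coefficients with
$$\alpha I\le A\le\Lambda\alpha I,\qquad\alpha=\kappa^g,\qquad0\le g\le1,\qquad\|g\|_{W^{s,p}(\mathbb R^d)}\le1.\tag{3}$$
Their contrast is at most $\Lambda\kappa$. Smoothness is required only of the profile $g$, while $A/\alpha$ may be arbitrarily rough. Define
$$\Phi(\kappa):=\begin{cases}\left(\dfrac{\log\kappa}{\log\log\kappa}\right)^{(d-1)/s},&sp>d-1,\\[3mm]\dfrac{(\log\kappa)^{(d-1)/s}}{\log\log\kappa},&sp=d-1,\\[3mm]\kappa^\gamma,&sp<d-1,\end{cases}\qquad\gamma:=\begin{cases}\dfrac{d-1-sp}{2},&d\ge3,\\[3mm]\dfrac{1-sp}{2-sp},&d=2.\end{cases}$$
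For a fixed pair of concentric cubes and fixed $\varepsilon\le1/2$, it will be shown that the worst-case rank in the energy norm satisfies
$$k\sim\Phi(\kappa)\qquad\text{as }\kappa\to\infty.$$
This holds up to constant factors if $sp\ge d-1$, and up to a power of $\log\kappa$ otherwise (Theorems 2 and 3).

The threshold lies below the condition $sp>d$ that makes $g$ continuous. In three dimensions, every $H^1$-profile gives a logarithmic dependence, whereas for each $p<2$ a single $W^{1,p}$-profile produces algebraic growth. For $s=1$, $p=d-1$ and cubes $D$ of unit size we also obtain the estimate
$$k\lesssim\int_D|\nabla\log\alpha|^{d-1}\,dx+\big(\sqrt\Lambda\,|\log\varepsilon|\big)^{d-1}$$
(Theorem 1). It contains (1) as the case of constant $\alpha$ and does not involve $\sup\alpha/\inf\alpha$.

For Green's function on a fixed interior block of a convex domain, it follows that (2), with $\kappa$ in place of $\kappa_A$, holds on the class (3) exactly when
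$$sp\ge d-1\quad\text{and}\quad s\ge\frac{d-1}{d+1}.$$
The lower bounds for Green's function are proved for accuracies $\varepsilon\le\kappa^{-C}$, which suffices for this conclusion. Finite element matrices are not treated.

Several ingredients are known. The reduction to hypersurfaces is the determinant argument of Li and Wang [16], which was applied to widths in [12, 13]. Selecting good hypersurfaces also gains a dimension in the regularity theory of Bella and Schäffner [5]. The adaptive coverings go back to Birman and Solomyak [6] and Rozenblum [21], and the replacement of smooth functions by semialgebraic ones follows Yomdin [26]. Conducting fibres are a classical source of non-local effects [18] and of small eigenvalues [9]. The main new tool is a Poincaré inequality of bounded codimension for the weights $e^P$, where $P$ is a polynomial of bounded degree with large coefficients.

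Sect. 2 fixes the notation. The upper bounds are derived in Sect. 3 and the lower bounds in Sect. 4. Both are carried over to Green's function in Sect. 5. The Appendix contains the semialgebraic argument.

## 2 Coefficients and ranks

Throughout, $\kappa\ge16$, $0<\varepsilon\le1/2$, and
$$n:=d-1,\qquad\tau:=\log\kappa,\qquad L:=|\log\varepsilon|.$$
A function $g$ as in (3) is called a *profile*, and $\mathcal A_\kappa$ is the set of all coefficients (3). Constants $c,C>0$ may depend on $d,s,p,\Lambda$, on the fixed domains, and on a parameter $\delta$ where it occurs. They never depend on $\kappa$, $\varepsilon$ or $A$. The mean of $v$ over $Q$ is denoted by $\langle v\rangle_Q$.

### 2.1 Local solution spaces

Let $K\subset D$ be concentric axis-parallel open cubes with side ratio two. Put
$$a_D(u,v):=\int_DA\nabla u\cdot\nabla v\,dx,\qquad\|u\|_{A,D}:=a_D(u,u)^{1/2},$$
$$X(D):=\{u\in H^1(D):a_D(u,\varphi)=0\text{ for all }\varphi\in H^1_0(D)\}.$$
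The *rank* $k(A,\varepsilon)$ is the smallest dimension of a space $X_k\subset X(D)$ with
$$\inf_{v\in X_k}\|u-v\|_{A,K}\le\varepsilon\|u\|_{A,D}\quad\text{for all }u\in X(D).$$
By the spectral theorem for the form $a_K$ on $X(D)/\mathbb R$, it is also the largest dimension of a space $V\subset X(D)$ with
$$\|u\|_{A,K}>\varepsilon\|u\|_{A,D}\quad\text{for all }u\in V\setminus\{0\}.\tag{4}$$
In proofs we take $K=(-1,1)^d$ and $D=(-2,2)^d$. Another fixed size changes only the constants.

### 2.2 Sobolev profiles

For non-integer $s$, $W^{s,p}$ is the Sobolev–Slobodeckij space, or the Hölder space if $p=\infty$. Its seminorm of highest order on $Q$ is written $|\cdot|_{s,p,Q}$. We need two standard facts.

The first is the Fubini property [23, Sect. 2.5.13]: the function $t\mapsto\|g(\cdot,t)\|_{W^{s,p}(\mathbb R^n)}$ has $L^p$-norm at most $C\|g\|_{W^{s,p}(\mathbb R^d)}$.

For the second, let $Q=(0,1)^n$ and $f\in W^{s,p}(Q)$. Let $P$ be the $L^2$-projection of $f$ onto the polynomials of degree less than $s$, and set $b:=f-P$ and $\sigma:=|f|_{s,p,Q}$. Then $\|\nabla P\|_\infty\le C\|f\|_\infty$, and $\|b\|_{W^{s,p}(Q)}\le C\sigma$ by [8]. The embeddings of Sobolev and Trudinger yield
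$$\|b\|_\infty\le C\sigma\qquad\text{if }sp>n,\tag{5a}$$
$$\int_Qe^{r|b|}\le C\exp\big(C(r\sigma)^p\big)\quad\text{for all }r>0\qquad\text{if }sp=n,\tag{5b}$$
$$\|b\|_{L^{np/(n-sp)}(Q)}\le C\sigma\qquad\text{if }sp<n.\tag{5c}$$
For $p>1$, (5b) follows by Young's inequality from $\int_Q\exp\big((|b|/C\sigma)^{p/(p-1)}\big)\le C$; see [20, 22]. For $p=1$ it follows from $W^{n,1}\subset L^\infty$. Estimate (5c) is invariant under dilations of $Q$.

## 3 Weighted Poincaré inequalities on hyperplanes

A weighted Poincaré constant cannot be bounded independently of the weight; see [3, Example 1]. We therefore count the conditions needed to obtain a prescribed constant.

A *box* is a product of $n$ intervals whose lengths differ by a factor of at most two. Weights are bounded above and below by positive numbers. Let $\mathcal N(w,Q,\lambda)$ be the least number of linear functionals on $H^1(Q)$ such that
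$$\lambda\int_Qwu^2\le\int_Qw|\nabla u|^2$$
on their common kernel. If boxes $Q_i\subset F$ cover $F$ with multiplicity at most $C_0$, then summation gives
$$\mathcal N(w,F,\lambda)\le\sum_i\mathcal N(w,Q_i,C_0\lambda).\tag{6}$$

The first lemma is a weighted form of the argument in [16]. Let $K_r:=(-r,r)^d$.

**Lemma 1.** *Let $\alpha I\le A\le\Lambda\alpha I$, $\lambda:=64\Lambda L^2$ and $N\in\mathbb N$. Assume that*
$$\sum_{F\text{ face of }K_r}\mathcal N(\alpha,F,\lambda)\le N$$
*for all $r$ in a subset of $(1,2)$ of measure at least $1/2$. Then $k(A,\varepsilon)<2N$.*

*Proof.* Suppose that (4) holds on a space $V$ of dimension $2N$. Let $M(r)$ be the Gram matrix of $a_{K_r}$ in a fixed basis of $V$. It is positive definite and absolutely continuous on $[1,2]$, and (4) implies
$$\log\det M(2)-\log\det M(1)<4NL.\tag{7}$$
Test the equation with $\xi(|x|_\infty)u$ for Lipschitz cut-offs $\xi$ and use the coarea formula. For almost every $r$ and all $u\in V$ this gives
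$$a_{K_r}(u,u)=\int_{\partial K_r}u\,A\nabla u\cdot\nu,\qquad a_r'(u):=\frac{d}{dr}a_{K_r}(u,u)=\int_{\partial K_r}A\nabla u\cdot\nabla u.$$
For almost every $r$, the elements of $V$ also belong to $H^1$ of each face.

If $r$ is as in the assumption, then $\lambda\int_{\partial K_r}\alpha u^2\le a'_r(u)$ on a subspace of $V$ of dimension at least $N$. On this subspace
$$a_{K_r}(u,u)\le\Big(\Lambda\int_{\partial K_r}\alpha u^2\Big)^{1/2}a'_r(u)^{1/2}\le\frac{a'_r(u)}{8L}.$$
The derivative of $\log\det M(r)$ is the sum of $a'_r$ over any $a_{K_r}$-orthonormal basis. Hence it is non-negative almost everywhere, and at least $8NL$ on a set of measure $1/2$. This contradicts (7). ∎

### 3.1 Local inequalities

Three kinds of weights will occur. The first is handled by an argument of Trudinger [24].

**Lemma 2.** *Let $Q$ be a box and $\langle e^{n|b|}\rangle_Q\le\Theta^n$. Then*
$$\int_Qe^b|u-\langle u\rangle_Q|^2\le C\Theta^2(\operatorname{diam}Q)^2\int_Qe^b|\nabla u|^2.$$

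*Proof.* Use norms with respect to the normalized measure on $Q$. Hölder's inequality gives
$$\langle e^bv^2\rangle_Q\le\Theta\|v\|^2_{2n/(n-1)},\qquad\|\nabla u\|^2_{2n/(n+1)}\le\Theta\langle e^b|\nabla u|^2\rangle_Q.$$
For $v=u-\langle u\rangle_Q$, these two norms are linked by the Sobolev–Poincaré inequality. If $n=1$, the exponents are $\infty$ and $1$. ∎

To benefit from smoothness $s>1$, we have to use boxes on which $\alpha$ still varies strongly, although $\log\alpha$ is close to a polynomial. One functional is then not enough. For instance, the weight $\exp(T(x_1-\frac12)^2)$ on the unit cube has a Poincaré constant exponential in $T$. A bounded number of functionals removes almost all of this growth.

**Lemma 3.** *For $m\in\mathbb N$ and $0<\delta\le1$ there is $C=C(n,m,\delta)$ with the following property. Let $T\ge C$ be an integer and $P$ a polynomial of degree at most $m$ with $|\nabla P|\le T$ on $Q=(0,1)^n$. Divide $Q$ into $T^n$ congruent cubes $q$, and assume $\langle e^{n|b|}\rangle_q\le\Theta^n$ for each of them. Then*
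$$\mathcal N\big(e^{P+b},Q,(C\Theta^2T^\delta)^{-1}\big)\le C.$$

*Proof.* Lemma 7 of the Appendix provides a set $Z$ with $|Z|\le CT^{-n-1}$ and at most $C$ functionals on $C^1(Q)$, on whose kernel
$$\int_{Q\setminus Z}e^Pv^2\le CT^\delta\int_Qe^P|\nabla v|^2.\tag{8}$$
For large $T$, the set $Z$ fills at most half of each concentric cube $\frac12q$.

Choose a smooth partition of unity with $\chi_q=1$ on $\frac12q$, $\operatorname{supp}\chi_q\subset\frac32q$ and $|\nabla\chi_q|\le CT$. Given $u\in H^1(Q)$, set $v:=\sum_q\langle u\rangle_q\chi_q$. With $\tilde q:=3q\cap Q$, the $L^1$-Poincaré inequality shows that on $q$
$$|\nabla v|^2\le C\langle|\nabla u|\rangle_{\tilde q}^2\le C\Theta\langle e^b|\nabla u|^2\rangle_{\tilde q}.$$
Since $P$ has bounded oscillation on $\tilde q$, we obtain
$$\int_Qe^P|\nabla v|^2\le C\Theta\int_Qe^{P+b}|\nabla u|^2.$$
Lemma 2 and the identity $v=\langle u\rangle_q$ on $\frac12q$ give
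$$\int_qe^{P+b}u^2\le C\Theta^2\int_qe^{P+b}|\nabla u|^2+C\Theta\int_{q\setminus Z}e^Pv^2.$$
Sum over $q$ and require $v$, which depends linearly on $u$, to lie in the kernel on which (8) holds. ∎

Below the threshold, the weight is under control only outside a set of small measure.

**Lemma 4.** *Let $Q$ be a box of diameter $\ell\le4\sqrt n$ and $E\subset Q$ with $|E|\le h^n$. Assume that $w(x)\le\kappa w(y)$ for all $x,y\in Q$, and that $w(x)\le e^3w(y)$ for $x,y\in Q\setminus E$. Then*
$$\int_Qw|u-\langle u\rangle_Q|^2\le C(\ell^2+\kappa\beta)\int_Qw|\nabla u|^2,\qquad\beta:=\begin{cases}h^2\log(2+1/h),&n\ge2,\\ \ell h,&n=1.\end{cases}$$

*Proof.* Let $\mathcal I$ be the operator on $L^2(Q)$ with kernel $|x-y|^{1-n}$. Then $\|\mathcal I\|\le C\ell$, and $|u-\langle u\rangle_Q|\le C\mathcal I|\nabla u|$ by [10, Lemma 7.16]. Because
$$\sqrt{w(x)/w(y)}\le e^{3/2}+\sqrt\kappa\,\big(1_E(x)+1_E(y)\big)$$
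and $\mathcal I$ is self-adjoint, it suffices to show that $\|1_E\mathcal I\|^2=\|1_E\mathcal I^21_E\|\le C\beta$.

The kernel of $\mathcal I^2$ is bounded by $C|x-y|^{2-n}$ if $n\ge3$, by $C\log(2+1/|x-y|)$ if $n=2$, and by $\ell$ if $n=1$. The integral of this bound over $y\in E$ is at most its integral over the ball of measure $h^n$ centred at $x$, hence at most $C\beta$. Schur's test completes the proof. ∎

### 3.2 Upper bounds for the rank

The local inequalities will be applied on the following covering; cf. [6, 21].

**Lemma 5.** *Let $F\subset\mathbb R^n$ be a cube of side at most $4$, $f\in W^{s,p}(F)$ and $N\ge1$. Then $F$ is covered, with multiplicity at most $C$, by at most $CN$ boxes $Q\subset F$ satisfying*
$$\operatorname{diam}Q\le CN^{-1/n},\qquad|f|_{s,p,Q}\le N^{-1/p}|f|_{s,p,F}.$$

*Proof.* For $p=\infty$ take a uniform grid. Otherwise let
$$\mu(Q):=\frac{|Q|}{|F|}+\frac{|f|^p_{s,p,Q}}{|f|^p_{s,p,F}},$$
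omitting the second term if its denominator vanishes. The function $\mu$ is superadditive on disjoint sets, and $1\le\mu(F)\le2$. By continuity, every $x\in F$ is the centre of a cube whose intersection $Q$ with $F$ has $\mu(Q)=1/N$. This intersection is a box. Besicovitch's covering theorem selects a cover consisting of at most $C$ disjoint families. Each family has at most $2N$ members. ∎

**Theorem 1.** *Let $D$ have side length $\rho$. Let $\alpha I\le A\le\Lambda\alpha I$ with $\log\alpha\in L^\infty(D)\cap W^{1,d-1}(D)$. Then, with $C$ depending only on $d$,*
$$k(A,\varepsilon)\le C\left(\frac1\rho\int_D|\nabla\log\alpha|^{d-1}\,dx+\big(\sqrt\Lambda\,|\log\varepsilon|\big)^{d-1}\right).$$

*Proof.* The assertion is scale invariant, so let $D=(-2,2)^d$ and $\mathcal E:=\int_D|\nabla\log\alpha|^n$. For $r$ in a subset of $(1,2)$ of measure at least $1/2$, we have $\int_{\partial K_r}|\nabla\log\alpha|^n\le2\mathcal E$.

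On a face $F$ of such a cube apply Lemma 5 with $f=\log\alpha$, $s=1$, $p=n$ and $N=2\mathcal E+C_1\lambda^{n/2}$, where $\lambda$ is taken from Lemma 1. On each box $\int_Q|\nabla f|^n\le1$. By (5b), Lemma 2 applies to $b=f-\langle f\rangle_Q$ with $\Theta\le C$. Thus $\mathcal N(\alpha,Q,cN^{2/n})\le1$. For large $C_1$, (6) gives $\mathcal N(\alpha,F,\lambda)\le CN$, and Lemma 1 yields the assertion. ∎

**Remark.** If the unit cube is divided into cubes $K$ of side $\rho/2$, then the mean of the first term over these cubes is at most $C\rho^{d-1}\int|\nabla\log\alpha|^{d-1}$. On average, $\alpha$ therefore affects the bound only on the coarse levels of a cluster tree.

**Theorem 2.** *Let $A\in\mathcal A_\kappa$. If $sp\ge d-1$, then for every $\delta>0$*
$$k(A,\varepsilon)\le C\big(\Phi(\kappa)+(\log\kappa)^\delta|\log\varepsilon|^{d-1}\big).$$
*If $sp<d-1$, then*
$$k(A,\varepsilon)\le C\,\Phi(\kappa)\,(\log\kappa)^{p+2d-2}\,|\log\varepsilon|^{d-1}.$$

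*Proof.* Let $f:=\log\alpha=\tau g$ and $\lambda:=64\Lambda L^2$. By the Fubini property, there is a set of $r\in(1,2)$ of measure at least $1/2$ for which $|f|_{s,p,F}\le C\tau$ on all faces $F$ of $K_r$. By Lemma 1 it suffices to bound $\mathcal N(\alpha,F,\lambda)$ for such a face.

Cover $F$ according to Lemma 5, with $N$ to be chosen. Map each box affinely onto the unit cube and decompose $f=P+b$ as in Sect. 2.2. In the new coordinates $|\nabla P|\le T$, where $T=\lceil C\tau\rceil$ may be taken large enough for Lemma 3.

*The case $sp\ge n$.* We may assume $\delta\le1$. The rescaled seminorm satisfies
$$\sigma\le C(\operatorname{diam}Q)^{s-n/p}N^{-1/p}\tau\le C\tau N^{-s/n}.$$
We claim that Lemma 3 applies with $\Theta\le C\tau^\delta$ if $N\ge C_1\Phi(\kappa)$ and $C_1$ is large.

For $sp>n$ we have $\sigma\le CC_1^{-s/n}\log\tau$, and the claim follows from (5a). For $sp=n$ we have $\sigma^p\le CC_1^{-1}\log\tau$. Hölder's inequality and (5b) with the exponent $r_0:=2n/\delta$ give on each grid cube $q$
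$$\langle e^{n|b|}\rangle_q^{1/n}\le\langle e^{r_0|b|}\rangle_q^{1/r_0}\le(CT^n)^{1/r_0}\exp\big(Cr_0^{p-1}\sigma^p\big)\le C\tau^\delta.$$
This proves the claim.

Scaling back, we find $\mathcal N(\alpha,Q,c\tau^{-3\delta}N^{2/n})\le C$ for every box. Choose
$$N:=C_1\big(\Phi(\kappa)+(\tau^{3\delta}\lambda)^{n/2}\big).$$
Then (6) yields $\mathcal N(\alpha,F,\lambda)\le CN$. Since $\delta$ is arbitrary, the first estimate follows.

*The case $sp<n$.* By (5c), the set $E:=\{|b|>1\}$ of each box has, in the original coordinates, measure at most $h^n$, where
$$h:=C(\tau^p/N)^{1/(n-sp)}.$$
Divide each box into at most $C\tau^n$ congruent boxes on which $P$ oscillates by at most one. Lemma 4 applies to $w=\alpha$ on each of them, with $\ell\le CN^{-1/n}$. Choose
$$N:=C_1\tau^{p+n}\kappa^\gamma\lambda^{n/2}.$$
Then $\lambda\ell^2\le CC_1^{-2/n}$. If $n\ge2$, then
$$\lambda\kappa\beta\le CC_1^{-2/(n-sp)}\,\tau^{-2}\lambda^{-sp/(n-sp)}\,(\tau+\log\lambda+\log C_1).$$
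If $n=1$, then $1/\gamma=1+1/(1-sp)>2$ and
$$\lambda\kappa\beta\le C\lambda\kappa\,\tau^{p/(1-sp)}N^{-1/\gamma}\le CC_1^{-2}.$$
In both cases $\lambda(\ell^2+\kappa\beta)\to0$ as $C_1\to\infty$, uniformly in $\kappa$ and $\lambda$. For large $C_1$, one functional on each small box is therefore sufficient, and (6) gives $\mathcal N(\alpha,F,\lambda)\le C\tau^nN$. ∎

## 4 Conducting fibres and lower bounds

The lower bounds are attained by scalar coefficients. Write $x=(y,x_d)$. Fix a ball $\omega\subset\mathbb R^n$ of radius at most one, a function $\chi\in C_0^\infty(\mathbb R)$ with $0\le\chi\le1$, and $0<\theta\le1$.

Let $\alpha(x)=\exp(f(y)\chi(x_d))$ with $0\le f\le\tau$. We say that $\alpha$ *has $N$ fibres* if there are $N$ disjoint balls $B(y_i,2R)\subset\omega$ and numbers $0<\varrho\le R$ and $\alpha_0$ such that
$$f=0\ \text{ for }R\le|y-y_i|\le2R,\qquad e^f\ge\alpha_0\ \text{ on }B(y_i,\varrho),\qquad R^{n-2}\le\theta\alpha_0\varrho^n.\tag{9}$$
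The last inequality says that conduction along a fibre dominates the leakage into its surroundings.

Fix $\phi\in C_0^\infty(B(0,1))$ with $0\le\phi\le1$ and $\phi=1$ on $B(0,1/2)$. The functions $\psi_i(y):=\phi((y-y_i)/(2R))$ have disjoint supports, and (9) implies
$$\int e^f|\nabla\psi_i|^2\le CR^{n-2}\le C\theta\int e^f\psi_i^2.\tag{10}$$

**Lemma 6.** *For every sufficiently large $\kappa$ there is a smooth profile $g$ such that $\kappa^g$ has at least $c\,\Phi(\kappa)$ fibres. If $sp<n$, there is also a profile $g$ independent of $\kappa$ such that $\kappa^g$ has at least $c\kappa^\gamma\tau^{-2p-2}$ fibres for all sufficiently large $\kappa$. The constants depend on $\omega$, $\chi$ and $\theta$.*

*Proof.* For $r\le R$, $t>0$ and $J\in\mathbb N$ put
$$r_j:=2^{-j}r,\qquad f_j(y):=\sum_{i=1}^N\phi\Big(\frac{y-y_i}{r_j}\Big),\qquad f:=t\sum_{j=0}^{J-1}f_j,\qquad g(x):=\frac{f(y)\chi(x_d)}{\tau}.$$
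The first two conditions in (9) hold with $\varrho=2^{-J}r$ and $\alpha_0=e^{tJ}$.

We first show that
$$\|g\|_{W^{s,p}(\mathbb R^d)}\le C\frac t\tau\,\|(a_j)_{0\le j<J}\|_{\ell^p},\qquad a_j:=N^{1/p}r_j^{n/p-s}.\tag{11}$$
The functions $F_j(x):=f_j(y)\chi(x_d)$ satisfy $\|\nabla^lF_j\|_p\le Ca_jr_j^{s-l}$ for $l\le s+1$. Derivatives of order less than $s$ in $y$ are thus summed by a geometric series. For integer $s$, the remaining derivatives $\nabla^sf_j$ live on disjoint annuli, which gives (11). For $s=m+\mu$ with an integer $m$ and $0<\mu<1$, we have
$$|z|^{-\mu}\|\nabla^mF_j(\cdot+z)-\nabla^mF_j\|_p\le Ca_j\min\big\{(r_j/|z|)^\mu,(|z|/r_j)^{1-\mu}\big\}.$$
Sum over $j$ and take the norm in $L^p(|z|^{-d}dz)$. Splitting into dyadic ranges of $|z|$, we obtain (11) from Young's inequality for sequences.

Now let $N:=\lfloor c_0\Phi(\kappa)\rfloor$ with $c_0\le1$. Let $R_0:=c_1N^{-1/n}$, where $c_1$ is so small that $N$ disjoint balls of radius $2R_0$ fit into $\omega$. Choose the parameters as follows.

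| case | $R$ | $r$ | $e^t$ | $J$ |
|---|---|---|---|---|
| $sp>n$ | $R_0$ | $R$ | $2^n/(\theta R^2)$ | $1$ |
| $sp=n$ | $R_0$ | $R$ | $2^{n+1}$ | $\lceil\log_2(1/(\theta R^2))\rceil$ |
| $sp<n$, $n\ge2$ | $(2^n/(\theta\kappa))^{1/2}$ | $R$ | $\kappa$ | $1$ |
| $sp<n=1$ | $R_0$ | $2/(\theta\kappa R)$ | $\kappa$ | $1$ |

In each row the last condition of (9) holds. For large $\kappa$ we also have $r\le R\le R_0$ and $tJ\le\tau$, so that $0\le g\le1$. In the four cases, the right-hand side of (11) is bounded respectively by
$$C\frac{N^{s/n}\log\tau}{\tau},\qquad C\frac{(N\log\tau)^{1/p}}{\tau},\qquad C(N\kappa^{-\gamma})^{1/p},\qquad C\big(N^{2-sp}\kappa^{sp-1}\big)^{1/p}.$$
Each expression is at most one if $c_0$ is small. This proves the first assertion.

For the second, choose disjoint balls $\omega_l\subset\omega$ of radius $cl^{-2}$, $l\ge l_0$. Carry out the construction in $\omega_l$ for $\kappa=2^l$ and $N_l:=\lfloor l^{-2p-2}2^{l\gamma}\rfloor$, now with $R_0=c_1l^{-2}N_l^{-1/n}$. By (11), the resulting functions $g_l$ have norm at most $Cl^{-2}$. Their supports are disjoint, so $g:=\sum_{l\ge l_0}g_l$ is a profile for large $l_0$. If $2^l\le\kappa<2^{l+1}$, then the $N_l$ balls in $\omega_l$ satisfy (9) with $\alpha_0=\kappa$. ∎

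**Theorem 3.** *For all sufficiently large $\kappa$ and all $0<\varepsilon\le1/2$,*
$$\sup_{A\in\mathcal A_\kappa}k(A,\varepsilon)\ge c\big(\Phi(\kappa)+|\log\varepsilon|^{d-1}\big).$$
*If $sp<d-1$, there is one profile $g$ with $k(\kappa^gI,1/2)\ge c\kappa^\gamma(\log\kappa)^{-2p-2}$ for all sufficiently large $\kappa$.*

*Proof.* Take $\omega\subset(-1,1)^n$ and $\chi=1$ on $[-2,2]$. By Lemma 6, the bounds involving $\kappa$ follow if $N$ fibres imply $k(\alpha I,1/2)\ge N$ for small $\theta$.

Let $0\ne\psi\in\operatorname{span}\{\psi_i\}$, $m^2:=\int e^f\psi^2$ and $w(x):=x_d\psi(y)$. Let $u\in X(D)$ have the same trace as $w$. Since $\alpha\psi$ does not depend on $x_d$ in $D$,
$$a_D(w,\varphi)=\int_D\alpha\,x_d\nabla\psi\cdot\nabla_y\varphi\,dx\quad\text{for all }\varphi\in H_0^1(D).$$
The choice $\varphi=w-u$ and (10) give $\|w-u\|_{A,D}\le C\sqrt\theta\,m$. Hence
$$\|u\|_{A,K}\ge(\sqrt2-C\sqrt\theta)m,\qquad\|u\|_{A,D}\le\|w\|_{A,D}\le(2+C\sqrt\theta)m.$$
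For small $\theta$, these functions $u$ form an $N$-dimensional space satisfying (4) with $\varepsilon=1/2$.

For the term $L^n$ take $g=0$ and $A=I$. The harmonic polynomials of degree at most $j$ that vanish at the origin form a space of dimension at least $cj^n$. Their homogeneous parts are orthogonal in energy on balls about the origin, so $\|\nabla u\|_{L^2(D)}\le C^j\|\nabla u\|_{L^2(K)}$. Thus (4) holds for $j=\lfloor cL\rfloor$. Bounded values of $L$ are covered by the term $\Phi(\kappa)$. ∎

For fixed $\varepsilon$ and $sp\ge d-1$, Theorem 2 with $\delta<(d-1)/s$ matches Theorem 3 up to a constant factor.

## 5 Separable approximation of Green's function

Let $\Omega\subset\mathbb R^d$ be a bounded convex domain and $G$ the Green's function of $\mathcal L$ with Dirichlet conditions. Fix $\eta>0$ and non-empty open sets $D_1,D_2\subset\Omega$ with $\overline{D_2}\subset\Omega$ and
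$$\eta\operatorname{dist}(D_1,D_2)\ge\operatorname{diam}D_2.$$
As in [3], let $\hat D_2:=\{z\in\Omega:2\eta\operatorname{dist}(z,D_2)\le\operatorname{diam}D_2\}$. We denote by $k_G(A,\varepsilon)$ the least $k$ for which some $G_k(x,z)=\sum_{i=1}^ku_i(x)v_i(z)$ satisfies
$$\|G(x,\cdot)-G_k(x,\cdot)\|_{L^2(D_2)}\le\varepsilon\|G(x,\cdot)\|_{L^2(\hat D_2)}\quad\text{for all }x\in D_1.\tag{12}$$

**Theorem 4.** *The upper bounds of Theorem 2 hold for $k_G(A,\varepsilon)$ if $|\log\varepsilon|$ is replaced by $\log(\kappa/\varepsilon)$. Conversely, for every sufficiently large $\kappa$ there is a smooth profile $g$ such that*
$$k_G(\kappa^gI,\varepsilon)\ge c\,\Phi(\kappa)\quad\text{for all }\varepsilon\le\kappa^{-C}.$$

*Proof.* Cover $\overline{D_2}$ by finitely many cubes $K$ with $3K\subset\hat D_2$. For $x\in D_1$, the function $u=G(x,\cdot)$ is $\mathcal L$-harmonic in $3K$. Let $X_k$ be an optimal space for the pair $K\subset2K$ and accuracy $\varepsilon'$. Since $I\le A\le\Lambda\kappa I$, the inequalities of Poincaré and Caccioppoli give $v\in X_k+\mathbb R$ with
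$$\|u-v\|_{L^2(K)}\le C\varepsilon'\|u\|_{A,2K}\le C\varepsilon'\sqrt\kappa\,\|u\|_{L^2(\hat D_2)}.$$
Choose $\varepsilon'=c\varepsilon/\sqrt\kappa$ and combine these approximations on a disjoint partition subordinate to the cubes. This proves the upper bounds.

For the lower bound, choose coordinates in which the $x_d$-axis meets $D_1$ and $D_2$. A rotation changes the norm of a profile by at most a constant factor. By convexity there are a ball $\omega$ and intervals $I_1,I_2\subset I\Subset I'$ with
$$\omega\times I_l\Subset D_l\quad(l=1,2),\qquad\omega\times I'\Subset\Omega.$$
Take $\chi,\tilde\chi\in C_0^\infty(I')$ with $\chi=1$ on $I$ and $\tilde\chi=1$ on $\operatorname{supp}\chi$. By Lemma 6, we may let $A=\alpha I$, where $\alpha=\kappa^g$ has $N\ge c\,\Phi(\kappa)$ fibres. From (9) and $\alpha_0\le\kappa$ it follows that $1/\kappa\le\varrho\le R\le1$, and hence $N\le C\kappa^n$.

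The functions $\Psi_i(x):=\psi_i(y)\tilde\chi(x_d)$ have disjoint supports. Their gradients vanish wherever $\alpha\ne1$, so $\|\Psi_i\|^2_{A,\Omega}\le CR^{n-2}$.

Let $m^l(v)\in\mathbb R^N$ be the vector of the means of $v$ over the cylinders $B(y_i,\varrho)\times I_l$. For $\zeta\in\mathbb R^N$ let $u\in H_0^1(\Omega)$ solve
$$a_\Omega(u,\varphi)=\zeta\cdot m^1(\varphi)\quad\text{for all }\varphi\in H_0^1(\Omega).$$
The function $\sum_im_i^1(u)\Psi_i$ has the same means $m^1$ as $u$. Testing with it, and then with $\sum_i\zeta_i\Psi_i$, yields
$$\|u\|^2_{A,\Omega}\le CR^{n-2}|m^1(u)|^2,\qquad|\zeta|\le CR^{n-2}|m^1(u)|.$$
Integration along the fibres and (9) show that
$$|m^1(u)-m^2(u)|^2\le\frac{C}{\alpha_0\varrho^n}\|u\|^2_{A,\Omega}\le C\theta|m^1(u)|^2.$$
For small $\theta$ we conclude that $|m^2(u)|\ge cR^{2-n}|\zeta|\ge c|\zeta|/\kappa$.

Now $m^2(u)=\mathbf G\zeta$, where the entries of the $N\times N$ matrix $\mathbf G$ are the means of $G$ over pairs of cylinders. Thus every matrix of rank less than $N$ differs from $\mathbf G$ by at least $c/(\kappa N)\ge c\kappa^{-d}$ in some entry.

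Suppose that (12) holds with $k<N$. We may take $G_k(x,\cdot)$ to be the $L^2(D_2)$-projection of $G(x,\cdot)$ onto a fixed space of dimension at most $k$. The corresponding means of $G_k$ form a matrix of rank at most $k$. Therefore
$$c\kappa^{-d}\le C\varrho^{-n/2}\,\varepsilon\sup_{x\in\omega\times I_1}\|G(x,\cdot)\|_{L^2(\hat D_2)}.\tag{13}$$

It remains to bound the supremum. Let $\varphi$ be supported in $\hat D_2$ with $\|\varphi\|_{L^2}\le1$. Then $\|\mathcal L^{-1}\varphi\|_{L^2(\Omega)}\le C$ because $A\ge I$, and $\mathcal L^{-1}\varphi$ is $\mathcal L$-harmonic in $D_1$. The constant in Moser's local $L^2$–$L^\infty$ estimate is polynomial in the contrast, as the iteration in [10, Ch. 8] shows. Hence $|(\mathcal L^{-1}\varphi)(x)|\le C\kappa^{C'}$ on $\omega\times I_1$. By duality, the supremum in (13) is at most $C\kappa^{C'}$. So (13) is impossible for $\varepsilon\le\kappa^{-C}$ with $C$ large. ∎

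**Corollary.** *Let $\Omega$, $D_1$, $D_2$ be fixed as above.*

*(i) The rank $k_G(A,\varepsilon)$ is bounded by a fixed polynomial in $\log(\kappa/\varepsilon)$, for all $\kappa$, $\varepsilon$ and $A\in\mathcal A_\kappa$, if and only if $sp\ge d-1$.*

*(ii) The bound $k_G(A,\varepsilon)\le C(\log(\kappa/\varepsilon))^{d+1}$ holds in the same sense if and only if $sp\ge d-1$ and $s\ge(d-1)/(d+1)$.*

*Proof.* For sufficiency use Theorem 4 with $\delta=1$ and $\Phi(\kappa)\le\tau^{(d-1)/s}$. For necessity take $\varepsilon=\kappa^{-C}$ in Theorem 4 and let $\kappa\to\infty$. ∎

In particular, (2) does not hold with a constant uniform over all bounded coefficients, even over smooth scalar ones. In three dimensions it holds on the class (3) precisely when $sp\ge2$ and $s\ge1/2$.

## Appendix

A semialgebraic set has *complexity at most $M$* if it is a Boolean combination of at most $M$ sets $\{q>0\}$, with polynomials $q$ of degree at most $M$ and arbitrary real coefficients. The complexity of a function is that of its graph. The following facts are standard; see [7] and [26, Chs. 4, 5]. All bounds in them depend only on the dimension and on the complexity of the data.

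- **(A1)** Sets defined from sets of bounded complexity by a first-order formula of bounded length have bounded complexity. This covers interiors, boundaries, derivatives and compositions. A semialgebraic set differs from its interior by a null set.
- **(A2)** Let $S\subset\mathbb R^n$ be bounded, open and semialgebraic. Up to a null set, $\mathbb R^{n-1}$ splits into boundedly many open sets, over each of which the maximal vertical segments of $S$ are boundedly many intervals $(\xi_1(x'),\xi_2(x'))$ with $C^1$ endpoints. These sets and functions have bounded complexity.
- **(A3)** For such $S$, the boundary $\partial S$ is a $C^1$ hypersurface outside a semialgebraic set of dimension at most $n-2$. Its intersection with a ball of radius $R$ can be covered by $C(R/r)^{n-1}$ balls of radius $r\le R$.

The proof below uses regions bounded by graphs of controlled slope, an idea familiar from Kurdyka's decompositions [14]. For unweighted Poincaré inequalities on a single subanalytic domain, see [25]. Here the constants have to be uniform in both the set and the weight.

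**Lemma 7.** *Let $n\ge0$, $M,B\ge1$ and $0<\delta\le1$. There is $C=C(n,M,B,\delta)$ such that the following holds for all $T\ge2$. Let $S\subset\mathbb R^n$ be open with $\operatorname{diam}S\le M$, and let $f\in C^1(S)$ with $|\nabla f|\le T^B$. Assume that $S$ and $f$ are semialgebraic of complexity at most $M$. Then there are a set $Z\subset S$ with $|Z|\le CT^{-B}$ and at most $C$ linear functionals on $C^1(S)$, on whose common kernel*
$$\int_{S\setminus Z}e^fu^2\le CT^\delta\int_Se^f|\nabla u|^2.$$

*Proof.* We use induction on $n$. For $n=0$, the set $S$ is at most a point, and we take $Z=\emptyset$ and the evaluation functional.

Let $n\ge1$ and $\vartheta:=T^{\delta/4}$. It suffices to cover $S$, up to measure $CT^{-B}$, by boundedly many open subsets on which the assertion holds.

*Step 1: fixing the gradient.* Split $S$ into the set $\{|\nabla f|\le1\}$, for which we put $\Gamma:=1$, and the sets
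$$\{\Gamma/\vartheta<|\nabla f|\le\Gamma\},\qquad\Gamma=\vartheta^j,\quad1\le j\le4B/\delta+1.$$
Split the latter sets further so that on each part $\nabla f/|\nabla f|$ lies in a spherical cap $\Sigma$ of angular radius $\pi/6$. Then $\mathbf e\cdot\nabla f\ge\Gamma/(2\vartheta)$ for all $\mathbf e\in\Sigma$. For the first set let $\Sigma$ be any such cap. By (A1), we may replace $S$ by the interior of one of these parts.

*Step 2: choosing directions.* Call $\mathbf e\in\Sigma$ *good* for $x\in S$ if the ray from $x$ in direction $\mathbf e$ first meets $\partial S$ at a regular point whose normal satisfies $|\nu\cdot\mathbf e|>1/\vartheta$. For $n=1$, the only direction in $\Sigma$ is good for every $x$.

Let $n\ge2$. The radial projection $z\mapsto\mathbf e=(z-x)/|z-x|$ has Jacobian $|\nu\cdot\mathbf e|\,|z-x|^{1-n}$ on the regular part of $\partial S$, and it maps the singular part to a null set. Hence the directions that are not good for $x$ have measure at most $H(x)/\vartheta$, where
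$$H(x):=\int_{\partial S}|z-x|^{1-n}\,ds_z\le C\big(1+|\log\operatorname{dist}(x,\partial S)|\big).$$
The inequality follows from (A3) by summing over dyadic shells. By (A3) again, the points of $S$ within distance $r$ of $\partial S$ have measure at most $Cr$. Thus $\int_SH^q\le C$ for $q:=\lceil4B/\delta\rceil$.

Draw $q$ directions independently and uniformly from $\Sigma$. The expected measure of the set of points for which none of them is good is at most $C\vartheta^{-q}\le CT^{-B}$. Fix $q$ directions attaining this bound. It remains to cover the points for which one given direction is good. After a rotation, this direction is that of the $x_n$-axis.

*Step 3: bands.* Apply (A2). At a point for which the direction is good, the upper endpoint of its segment satisfies $|\nabla\xi_2|<\vartheta$. Segments of length at most $T^{-B}$ fill a set of measure at most $CT^{-B}$ and are discarded. Sort the others by the powers of $\vartheta$ between which their lengths lie, and take interiors. We are left with boundedly many bands
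$$U=\{(x',x_n):x'\in S',\ \xi_1(x')<x_n<\xi_2(x')\}\subset S.$$
Here $S'$ is open and of bounded complexity, and for some number $w>0$
$$|\nabla\xi_2|<\vartheta,\qquad w<\xi_2-\xi_1\le\vartheta w\qquad\text{on }S'.$$

*Step 4: reduction of the dimension.* Put $h:=\min\{w,1/\Gamma\}$ and
$$\bar f(x'):=f(x',\xi_2(x')-h),\qquad\bar u(x'):=\frac2h\int_{h/2}^hu(x',\xi_2(x')-t)\,dt.$$
Both functions belong to $C^1(S')$. Moreover, $\bar f$ has bounded complexity, and $|\nabla\bar f|\le(1+\vartheta)T^B\le T^{B+2}$.

Fix $x'$ and let $F(t):=f(x',\xi_2(x')-t)$ for $0<t<\xi_2-\xi_1$. By Step 1,
$$|F(t)-F(t')|\le1\quad(t,t'\le h),\qquad F(t)\le F(t')+2M-\frac{\Gamma(t-t')}{2\vartheta}\quad(t'\le t).\tag{14}$$
The term $2M$ accounts for the part on which $|\nabla f|\le1$.

In particular, $e^{F(t)}\le Ce^{F(t')}$ whenever $t'$ lies between $t$ and a point of $[h/2,h]$. The fundamental theorem of calculus and the Cauchy–Schwarz inequality therefore give
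$$\int_{\xi_1}^{\xi_2}e^f|u-\bar u|^2\,dx_n\le C\int_{\xi_1}^{\xi_2}e^f|\nabla u|^2\,dx_n.\tag{15}$$
Next, (14) bounds the mass of the segment by
$$\int_{\xi_1}^{\xi_2}e^f\,dx_n\le Ce^{\bar f}\min\{\vartheta w,\ h+2\vartheta/\Gamma\}\le C\vartheta he^{\bar f}.\tag{16}$$
Finally, differentiating $\bar u$ and using the first estimate in (14), we obtain
$$he^{\bar f}|\nabla\bar u|^2\le C\vartheta^2\int_{\xi_1}^{\xi_2}e^f|\nabla u|^2\,dx_n.\tag{17}$$

Apply the induction hypothesis to $S'$ and $\bar f$, with $B+2$ and $\delta/4$ in place of $B$ and $\delta$. It provides a set $Z'$ and boundedly many functionals, which we impose on $\bar u$. The part $Z$ of $U$ above $Z'$ has measure at most $CT^{-B}$. From (15), (16), the induction hypothesis and (17), we conclude that
$$\int_{U\setminus Z}e^fu^2\le C\int_Ue^f|\nabla u|^2+C\vartheta h\int_{S'\setminus Z'}e^{\bar f}\bar u^2\le C\vartheta^4\int_Ue^f|\nabla u|^2.$$
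Since $\vartheta^4=T^\delta$, the induction is complete. ∎

## References

[1] I. Babuška and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Model. Simul.* 9, 2011.

[2] I. Babuška, R. Lipton, P. Sinz, and M. Stuebner. Multiscale-spectral GFEM and optimal oversampling. arXiv:1910.08856.

[3] M. Bebendorf. Low-rank approximation of elliptic boundary value problems with high-contrast coefficients. arXiv:1410.3717.

[4] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* 95, 2003.

[5] P. Bella and M. Schäffner. Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations. *Comm. Pure Appl. Math.* 74, 2021.

[6] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

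[7] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[8] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

[9] J. Galvis and Y. Efendiev. Domain decomposition preconditioners for multiscale flows in high-contrast media. *Multiscale Model. Simul.* 8, 2010.

[10] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

[11] W. Hackbusch. A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I. *Computing* 62, 1999.

[12] M. Hauck, C. Ma, and D. Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230.

[13] K. Jin. Local approximation widths for elliptic equations with measurable coefficients. Manuscript, 2026; cited after [12].

[14] K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry*, Lecture Notes in Math. 1524. Springer, 1992.

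[15] G. Li. Low-rank approximation to heterogeneous elliptic problems. *Multiscale Model. Simul.* 16, 2018.

[16] P. Li and J. Wang. Counting dimensions of $L$-harmonic functions. *Ann. of Math.* 152, 2000.

[17] C. Ma. A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. *Found. Comput. Math.* 26, 2026.

[18] V. A. Marchenko and E. Ya. Khruslov. *Homogenization of Partial Differential Equations.* Birkhäuser, 2006.

[19] C. Pechstein and R. Scheichl. Weighted Poincaré inequalities. *IMA J. Numer. Anal.* 33, 2013.

[20] J. Peetre. Espaces d'interpolation et théorème de Soboleff. *Ann. Inst. Fourier* 16, 1966.

[21] G. V. Rozenblum. Distribution of the discrete spectrum of singular differential operators. *Dokl. Akad. Nauk SSSR* 202, 1972.

[22] R. S. Strichartz. A note on Trudinger's extension of Sobolev's inequalities. *Indiana Univ. Math. J.* 21, 1972.

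[23] H. Triebel. *Theory of Function Spaces.* Birkhäuser, 1983.

[24] N. S. Trudinger. On the regularity of generalized solutions of linear, non-uniformly elliptic equations. *Arch. Rational Mech. Anal.* 42, 1971.

[25] A. Valette and G. Valette. Poincaré inequality on subanalytic sets. *J. Geom. Anal.* 31, 2021.

[26] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Math. 1834. Springer, 2004.
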